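# Risk Neutral Density Estimation under Pareto Tails: Lower Bounds for Landweber-Fridman and Positive Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how accurately a fat-tailed risk neutral density (RND) can be recovered from $n$ put prices with Gaussian errors. The strikes have a smooth density with a Pareto tail of index $a>6$, and the RND is smooth with a Pareto-type tail of index $\gamma>1$. Write $b=2\gamma+1$ and $d=a-3$. Unless $\gamma$ equals $kd$ or $kd+1$ for an integer $k\ge1$, the best integrated squared error of the Landweber-Fridman estimator has exact order $n^{-b/(b+5d/4)}$ at every such density. Neither oracle stopping nor the Glad-Hjort-Ushakov correction improves it. The minimax rate is the faster $n^{-b/(b+d)}$, and a weighted iteration attains it. At the excluded indices, an exactly Pareto tail is estimated at a nearly parametric rate. We also prove a lower bound for the positive convolution approximation on grids of bounded mesh that cover the strikes. In this model, a well-tuned Landweber-Fridman estimator beats it by a power of $n$ whenever the RND has infinite variance.

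**Keywords:** Risk neutral density, fat tails, Landweber-Fridman, positive convolution, lower bound, minimax rate.

## 1 Introduction

The tails of the risk neutral density (RND) determine the price of insurance against extreme events, and they are often modeled as fat (Figlewski (2010)). They are also hard to estimate. The RND is the second derivative of the option price with respect to the strike (Breeden & Litzenberger (1978)), and quotes are scarce at extreme strikes.

Several nonparametric methods are available. Aït-Sahalia & Duarte (2003) differentiate a constrained local polynomial fit. Bondarenko (2003) fits a mixture of normal densities with a common variance, a method called positive convolution approximation (PosConv). Carrasco & Tsafack (2023), henceforth CT, treat the pricing equation as a functional linear regression and solve it by Landweber-Fridman (LF) iteration. They obtain the rate $n^{-\mu/(\mu+2)}$ under a source condition of order $\mu$. In their simulations LF does better than PosConv when the tails are fat. They conjecture that LF is well suited to this case and leave the question open (their Section 6, item 3).

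The existing optimality theory does not answer it. Babii et al. (2024) show that the exponent $\mu/(\mu+2)$ cannot be improved uniformly over nuclear covariance operators. Hall & Horowitz (2007) and Blanchard & Mücke (2018) obtain faster minimax rates when the eigenvalues decay polynomially, and in the latter paper LF attains them. These are worst cases over ellipsoids defined by the covariance operator. They do not show that LF is slow at any given Pareto-type density, or that another method is faster there. Lim & Zhang (2026) give minimax rates for a different problem, recovery from basket quotes. For normal mixtures in ordinary density estimation, Genovese & Wasserman (2000) give upper bounds that deteriorate with the tails. We know of no lower bound for PosConv.

The contribution of this paper is to answer the question when the strikes have a Pareto tail, the RND is smooth with a Pareto-type tail, and the errors are Gaussian. First, we find the exact rate of LF at each such RND, outside a discrete set of tail indices, and we show that this set must be excluded. Second, we show that this rate misses the minimax rate by a power of $n$, and that a weight in the iteration closes the gap. Third, we bound the error of PosConv from below when its grid has bounded mesh and covers the strikes. This confirms the ranking that CT observed, over an explicit range of tail indices.

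Our arguments are related to several earlier ideas. Silverman (1984) showed that the local bandwidth of a cubic smoothing spline is proportional to the design density to the power $-1/4$, and the same scaling drives our results. Rice & Rosenblatt (1983) showed that spline rates depend on boundary conditions. Our exceptional indices are an analogue at infinity. The bias bound is in the spirit of the converse results in Engl et al. (1996), and Egger & Neubauer (2005) precondition the Landweber iteration in Hilbert scales. For PosConv we use local perturbations of a constrained fit, as in Dümbgen et al. (2004) and Schmidt-Hieber & Zamolodtchikov (2022). We also prove a local exponential version of the degrees-of-freedom identity of Meyer & Woodroofe (2000), which is related to the Gaussian Steiner formulas of McCoy & Tropp (2014).

Section 2 presents the model and the estimators. Section 3 treats LF and the minimax rate, and Section 4 treats PosConv. Section 5 concludes. All proofs are in the Appendix.

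## 2 The model and the estimators

### 2.1 Option prices

Let $\mathbb H=L^2([0,\infty))$, with norm $\|\cdot\|$. We observe strikes $\kappa_i$ and put prices, capitalized to maturity,
$$Y_i=P(\kappa_i)+\varepsilon_i,\qquad P(\kappa)=\int_0^\infty(\kappa-s)_+f(s)\,ds,\qquad i=1,\dots,n.$$
With $Z_i(s)=(\kappa_i-s)_+$, this is the regression $Y_i=\langle Z_i,f\rangle+\varepsilon_i$. Define
$$K\phi=E[\langle Z_i,\phi\rangle Z_i],\qquad \hat K\phi=\frac1n\sum_i\langle Z_i,\phi\rangle Z_i,\qquad \hat C=\frac1n\sum_iY_iZ_i .$$

### 2.2 The Landweber-Fridman method and a weighted version

For $\theta\ge0$, let $W(s)=(1+s)^\theta$ and iterate
$$\hat f_{t+1,\theta}=\hat f_{t,\theta}+\omega\,W\cdot(\hat C-\hat K\hat f_{t,\theta}),\qquad \hat f_{0,\theta}=0,\qquad \omega^{-1}=\frac1n\sum_i\|W^{1/2}Z_i\|^2. \tag{1}$$
The estimator of CT is $\hat f_t=\hat f_{t,0}$, with the step size of their simulations. Their regularization parameter is $\alpha=1/t$.

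### 2.3 Density correction

CT then apply the correction of Glad et al. (2003). In one case it returns $(\hat f_t-\xi)_+$ for a data-dependent $\xi\ge0$, and it does not increase the error. In the other it returns $(\hat f_t)_+$ plus a function of norm at most $M^{-1/2}$, where $M$ is a cutoff. With their suggested choice $M=n$, this term is negligible at all the rates below. Lower bounds therefore need only be proved for $(\hat f_t-\xi)_+$, uniformly in $\xi\ge0$. They also cover the uncorrected estimator, because $\|(\hat f_t)_+-f\|\le\|\hat f_t-f\|$.

### 2.4 Positive convolution

Let $\varphi_h$ be the $N(0,h^2)$ density. Call a grid $0=z_0<\dots<z_N$ *admissible* if its mesh is at most one and $z_N\ge\max_i\kappa_i$. The PosConv estimator is $\hat f^{PC}=\varphi_h*\hat\pi$, where $\hat\pi$ is any minimizer of Bondarenko's criterion
$$\sum_i\Big(Y_i-\int_{\mathbb R}(\kappa_i-s)_+(\varphi_h*\pi)(s)\,ds\Big)^2$$
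over probability measures $\pi$ on the grid.

## 3 Asymptotic properties under fat tails

### 3.1 Convergence rate of the Landweber-Fridman estimator

We use three assumptions.

**A1.** The $\kappa_i$ are i.i.d. with a positive density $g\in C^\infty([0,\infty))$, and $g(s)=g_0s^{-1-a}$ for large $s$, where $a>6$.

**A2.** The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the strikes.

**A3.** The probability density $f\in C^\infty(\mathbb R)$ vanishes on $(-\infty,0]$. For some $\gamma>1$, $s^{1+\gamma}f(s)$ has a positive limit at infinity, and $f^{(k)}(s)=O(s^{-1-\gamma-k})$ for every $k$.

In A1, the condition $a>6$ is the sixth moment condition of CT. In A3, the condition $\gamma>1$ says that the forward price is finite. Inverse gamma and Fréchet densities satisfy A3. Throughout,
$$b=2\gamma+1,\qquad d=a-3,\qquad \mu=\frac bd,\qquad \rho_{LF}=\frac b{b+5d/4},\qquad \rho_*=\frac b{b+d}.$$
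We call $\gamma$ *resonant* if $\gamma\in\{kd,kd+1\}$ for some integer $k\ge1$. No $\gamma\le3$ is resonant.

**Proposition 1.** *Assume A1-A3.*

*(i) If $t\asymp n^{1/(\mu+5/4)}$, then $\|\hat f_t-f\|^2=O_p(n^{-\rho_{LF}})$.*

*(ii) If $\gamma$ is not resonant, then for every $\delta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\Pr\Big(\inf_{t\ge1}\ \inf_{\xi\ge0}\ \|(\hat f_t-\xi)_+-f\|^2\ge c\,n^{-\rho_{LF}}\Big)\ge1-\delta .$$

**Remarks.**

- Part (ii) concerns one fixed density. Since the infimum is inside the probability, it covers cross-validation and every other stopping rule, including rules that know $f$.
- For nonresonant $\gamma$, the source condition of CT holds at every order below $\mu$ and at no order above $\mu$ (see the end of Appendix B). Their result thus gives exponents approaching $b/(b+2d)$. The factor $2$ can be lowered to $5/4$ and no further.
- The exponent $\rho_{LF}=4\mu/(4\mu+5)$ is the familiar worst-case exponent for eigenvalues of order $j^{-4}$. The new point is that LF incurs it at each of these infinitely smooth densities.

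The resonant indices must be excluded.

**Proposition 2.** *Assume A1-A3. Suppose that $\gamma$ is resonant and that $s^{1+\gamma}f(s)$ is constant for large $s$. For every $\epsilon>0$, the choice $t=\lceil n^{4\epsilon/5}\rceil$ gives $\|\hat f_t-f\|^2=O_p(n^{-1+\epsilon})$.*

For example, take $a=7$ and an exactly Pareto tail. LF is nearly parametric at $\gamma=4$, whereas its best exponent at nearby $\gamma\ne4$ is close to $9/14$.

### 3.2 The minimax rate

Let $\mathcal F(\beta,B)$ be the set of densities in $C^\beta(\mathbb R)$ that vanish on $(-\infty,0]$ and satisfy $|f^{(k)}(s)|\le B(1+s)^{-1-\gamma-k}$ for $s\ge0$ and $k\le\beta$.

**Proposition 3.** *Assume A1-A2 and $\gamma>1$.*

*(i) Fix $\theta\in(d/5,d)$ and an integer $\beta\ge4+2(b+\theta)/(d-\theta)$. Let $t=\lfloor n^{(d-\theta)/(b+d)}\rfloor$ and $L=t^{1/(d-\theta)}$. Uniformly over $\mathcal F(\beta,B)$,*
$$\|\hat f_{t,\theta}1_{[0,L]}-f\|^2=O_p(n^{-\rho_*}).$$

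*(ii) For any $\beta$, let $f\in\mathcal F(\beta,B/2)$ satisfy A3. There are $c>0$ and densities $f_n\in\mathcal F(\beta,B)$ with the following property for large $n$: every estimator has squared error at least $cn^{-\rho_*}$ with probability at least $1/4$, under $f$ or under $f_n$. Each $f_n$ satisfies A3 and has the same mean and tail constant as $f$.*

**Remarks.**

- The proofs explain the gap. After $t$ iterations, LF has recovered the tail up to $s\asymp t^{1/d}$. Its integrated variance at that scale is $O(t/n)$, but in the center it is already of order $t^{5/4}/n$. The center forces the iteration to stop too early for the tail.
- The choice $\theta=(a+1)/5$, for which $W\asymp g^{-1/5}$, is always allowed. It depends only on the distribution of the strikes.

## 4 Comparison with positive convolution

Define
$$\rho_{PC}=\min\Big\{\frac b{b+d+5},\ \frac15+\frac{4b-d-5}{5(d+\max(b,4))}\Big\}.$$

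**Proposition 4.** *Assume A1-A3 and fix $A,\epsilon>0$. Consider a list of at most $n^A$ pairs, each made of a bandwidth and an admissible grid. The list may depend on the strikes. With probability tending to one, every PosConv estimator from the list satisfies*
$$\|\hat f^{PC}-f\|^2\ge n^{-\rho_{PC}-\epsilon}.$$

The bound applies however the pair is selected from the list. Since $\rho_{PC}<\rho_*$, these estimators never attain the minimax rate.

**Corollary 1.** *In the setting of Proposition 4, suppose that $a<23$, or that $a\ge23$ and $\gamma<2+10/(a-7)$. With $t$ as in Proposition 1(i), there is $c>0$ such that*
$$\|\hat f_t-f\|^2\Big/\min_{\text{list}}\|\hat f^{PC}-f\|^2=O_p(n^{-c}).$$
*In particular, this holds for every $a>6$ when $\gamma\le2$, that is, when the RND has infinite variance.*

Table 1: Rate exponents (larger is faster)

| $a$ | $\gamma$ | Guarantee of CT | PosConv, at most | LF, exact | Minimax and weighted LF |
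|---|---|---|---|---|---|
| 7 | 1.5 | 0.333 | 0.308 | 0.444 | 0.500 |
| 7 | 3 | 0.467 | 0.438 | 0.583 | 0.636 |
| 27 | 1.5 | 0.077 | 0.107 | 0.118 | 0.143 |

## 5 Conclusion

Under A1-A3, the fat-tail conjecture of CT holds as a comparison with PosConv, in the range of Corollary 1. Outside the resonant indices, however, LF is slower than the minimax rate by a power of $n$. The stopping rule and the correction of Glad et al. cannot repair this, but a weight in the iteration does.

Three extensions remain open.

1. **Adaptation.** Our upper bounds use tuning parameters that depend on $a$ and $\gamma$.
2. **The exact rate of PosConv.** Proposition 4 is only a lower bound, so we do not rank the two methods outside the range of Corollary 1.
3. **Other implementations.** We treat puts and the right tail. We do not cover calls, or the centering and multiplicative renormalization used in the simulations of CT.

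## Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$ or on tuning parameters. "Whp" means with probability tending to one. We write $\|\cdot\|_U$ for the norm of $L^2(U)$, and we take $n$ large. Fix a nonzero $\Psi\in C_c^\infty((1,2))$ with $\Psi\ge0$.

### A. Upper bounds and the minimax rate

Let $\mathcal D\phi=(\phi''/g)''$. For large $s$,
$$\mathcal Ds^{-1-y}=g_0^{-1}\Gamma(y)\,s^{-1-(y-d)},\qquad \Gamma(y):=(y+1)(y+2)(d+1-y)(d-y). \tag{2}$$

**Lemma 1.** *Let $\phi\in C^4(\mathbb R)$ vanish on $(-\infty,0]$, with $\mathcal D\phi\in\mathbb H$. Suppose that for large $s$ it is a multiple, possibly zero, of $s^{-1-y}$ with $y>0$. Then $\langle Z_i,\mathcal D\phi\rangle=\phi''(\kappa_i)/g(\kappa_i)$ and $K\mathcal D\phi=\phi$.*

*Proof.* The function $\phi''/g$ and its derivative vanish at zero, so the first identity is Taylor's formula. Then $K\mathcal D\phi(s)=\int_s^\infty(\kappa-s)\phi''(\kappa)\,d\kappa=\phi(s)$. ∎

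Fix $\theta\in[0,d)$ and put $d_\theta=d-\theta$. Iteration (1) is ordinary LF for the predictor $Z^\theta=W^{1/2}Z$ and the slope $f^\theta=W^{-1/2}f$. Let $K_\theta$ and $\hat K_\theta$ be the corresponding operators. Then
$$W^{-1/2}\hat f_{t,\theta}=f^\theta-r_tf^\theta+N_t,\qquad r_t=(I-\omega\hat K_\theta)^t,\qquad N_t=\omega\sum_{l<t}r_l\,\frac1n\sum_i\varepsilon_iZ_i^\theta .$$
Because $0\le\omega\hat K_\theta\le I$, the norm $\|r_t\phi\|$ decreases in $t$ and $\|N_t\|$ increases in $t$.

Since $\|Z^\theta\|^2\le(1+\kappa)^{3+\theta}$ is integrable, $\omega\in[c,C]$ whp. We work on this event, which depends only on the strikes, and restrict to it all expectations involving $\omega$. On it, $\|r_t\hat K_\theta^l\|\le Ct^{-l}$ for each fixed $l$. We also use
$$E\|(\hat K_\theta-K_\theta)\phi\|^2\le n^{-1}E\big[\langle Z^\theta,\phi\rangle^2\|Z^\theta\|^2\big]. \tag{3}$$

**Lemma 2.** *Let $m=\lfloor(b+\theta)/(2d_\theta)\rfloor+1$. Uniformly over $f\in\mathcal F(4m,B)$, whp*
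$$\|r_tf^\theta\|^2\le Ct^{-(b+\theta)/d_\theta}\qquad\text{for all }1\le t\le n^{d_\theta/(b+d)}.$$

*Proof.* By monotonicity it suffices to treat the $O(\log n)$ powers of two. Let $L=t^{1/d_\theta}$, and let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set
$$u_0=\chi(\cdot/L)f^\theta,\qquad u_{l+1}=W^{-1/2}\mathcal D(W^{-1/2}u_l).$$
Then $\|f^\theta-u_0\|^2\le CL^{-b-\theta}$. Each $u_l$ is supported in $[0,2L]$, and by induction
$$|u_l^{(k)}(s)|\le C(1+s)^{ld_\theta-(b+\theta+1)/2-k},\qquad k\le4(m-l).$$
Lemma 1 gives $K_\theta u_{l+1}=u_l$, so
$$u_0=\hat K_\theta^mu_m+\sum_{l<m}\hat K_\theta^l(K_\theta-\hat K_\theta)u_{l+1}.$$
As $2md_\theta>b+\theta$, we have $t^{-2m}\|u_m\|^2\le CL^{-b-\theta}$. Next, $\langle Z^\theta,u_{l+1}\rangle=(W^{-1/2}u_l)''(\kappa)/g(\kappa)$, so (3) gives
$$t^{-2l}E\|(K_\theta-\hat K_\theta)u_{l+1}\|^2\le\frac{C}{nt^{2l}}\int_0^{2L}(1+s)^{2ld_\theta+a-b-\theta-1}ds\le CL^{-b-\theta}\,\frac{(L^a+L^{b+\theta})\log n}{n}.$$
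The last fraction is $O(n^{-c})$, because $L^{b+d}\le n$ and $\max(a,b+\theta)<b+d$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 3.** *Let $L=t^{1/d_\theta}$ and $U_R=[R-1,2R-1)$ for $R=1,2,4,\dots$. Then*
$$E\|N_t\|_{U_R}^2\le C\,\frac tn\,\min\{(L/R)^{d_\theta/4},(L/R)^{d_\theta}\}.$$
*In particular, $E\|N_t\|^2\le Ct^{5/4}/n$.*

*Proof.* Given the strikes, $N_t$ has covariance $n^{-1}\sigma^2\hat K_\theta(\omega\sum_{l<t}r_l)^2$. This is bounded both by $C(t/n)I$ and by $C(t^2/n)\hat K_\theta$. Use the first bound on a finite-dimensional subspace $V\subset L^2(U_R)$ and the second on its orthogonal complement:
$$E\|N_t\|^2_{U_R}\le C\frac tn\Big(\dim V+t\,E\operatorname{dist}^2(Z^\theta1_{U_R},V)\Big).$$
For $V=\{0\}$ the bracket is at most $CtR^{-d_\theta}=C(L/R)^{d_\theta}$.

For $R\le L$, cut $U_R$ into $D=\lceil(L/R)^{d_\theta/4}\rceil$ equal cells. Let $V$ consist of $W^{1/2}$ times the functions that are affine on each cell. The squared distance vanishes unless $\kappa\in U_R$, and then it is at most $CR^\theta(R/D)^3$. The bracket is thus at most $2D+C(L/R)^{d_\theta}D^{-3}\le CD$. Summing over $R$ gives the last claim. ∎

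**Proof of Proposition 1(i).** With $\theta=0$, Lemmas 2 and 3 bound the squared error by $O_p(t^{-\mu}+t^{5/4}/n)$. ∎

**Proof of Proposition 2.** Let $\gamma\in\{kd,kd+1\}$. By (2), for large $s$ the function $\mathcal D^lf$ is a multiple of $s^{-1-(\gamma-ld)}$ when $l<k$, and is zero when $l\ge k$. Lemma 1 gives $f=K^m\mathcal D^mf$ for every $m$. Since $E\|Z\|^4<\infty$, we have $\|\hat K^m-K^m\|=O_p(n^{-1/2})$. Hence $\|r_tf\|=O_p(t^{-m}+n^{-1/2})$. Take $m$ large and apply Lemma 3. ∎

**Proof of Proposition 3.** (i) Truncation costs $O(L^{-b})$. By Lemma 2, whp $\|W^{1/2}r_tf^\theta\|^2_{[0,L]}\le CL^{-b}$. The condition $\theta>d/5$ means $\theta>d_\theta/4$, so Lemma 3 gives
$$E\|W^{1/2}N_t\|^2_{[0,L]}\le C\frac tn\sum_{R\le2L}R^\theta(L/R)^{d_\theta/4}\le C\frac{L^d}n .$$
Both $L^{-b}$ and $L^d/n$ are of order $n^{-\rho_*}$.

(ii) Let $L=n^{1/(b+d)}$ and $f_n=f+\eta L^{-1-\gamma}\Psi''(\cdot/L)$. For small fixed $\eta$, this is a density in $\mathcal F(\beta,B)$ with the mean and tail of $f$. The price function changes by $\eta L^{1-\gamma}\Psi(\cdot/L)$. The Kullback-Leibler divergence between the two samples is therefore at most $C\eta^2nL^{2-2\gamma-a}=C\eta^2$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. Since $\|f_n-f\|^2=c\eta^2n^{-\rho_*}$, Le Cam's two-point argument gives the result. ∎

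### B. Proof of Proposition 1(ii)

Here $\theta=0$ and $m=\lfloor\mu/2\rfloor+1$. Let $t_n=n^{1/(\mu+5/4)}$, so that $t_n^{-\mu}=t_n^{5/4}/n=n^{-\rho_{LF}}$.

**Step 1: a feature of the tail that early iterates miss.** Let $\mathcal D_0\phi=(y^{1+a}\phi'')''$ and $\psi=\mathcal D_0^m\Psi$. Consider $T=2^{j_0}$ with $T_0\le T\le t_n$, where $T_0$ is a large constant. Put $R=T^{1/d}$ and
$$\psi_l=(g_0/T)^lR^{-1/2}(\mathcal D_0^{m-l}\Psi)(\cdot/R),\qquad 0\le l\le m.$$
Then $\mathcal D\psi_{l+1}=\psi_l$, so $K\psi_l=\psi_{l+1}$.

By A3, as $T\to\infty$, the quantity $T^{\mu/2}\langle f,\psi_0\rangle$ converges to a positive multiple of
$$\int y^{-1-\gamma}\psi(y)\,dy=\prod_{l<m}\Gamma(\gamma-ld)\int y^{-1-\gamma+md}\Psi(y)\,dy .$$
Here $\gamma-ld\ge-1/2$, so nonresonance makes every factor nonzero. Hence, for some $c_0>0$,
$$|\langle f,\psi_0\rangle|\ge3c_0T^{-\mu/2}. \tag{4}$$

The variable $\langle Z,\psi_l\rangle$, $l<m$, vanishes unless $\kappa\in[R,2R]$, and is bounded by $CT^{-l}R^{3/2}$. By (3) and a union bound, whp for all $T$ and $l<m$,
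$$\|(\hat K-K)\psi_l\|\le\epsilon_TT^{-l-1},\qquad \epsilon_T=(R^a/n)^{1/2}\log n .$$
We have $\epsilon_T\le1$ because $a<b+d$, and $\epsilon_T/T\le n^{-1/2}\log n$ because $a>6$.

For $0\le j<j_0$, let $E_j$ be the spectral projection of $\omega\hat K$ on $(2^{-j-1},2^{-j}]$. Let $E_{j_0}$ be the projection on $[0,2^{-j_0}]$. Lemma 2 with $t=2^j$ gives $\|E_jf\|\le C2^{-j\mu/2}$. For $j<j_0$,
$$\|E_j\psi_l\|\le C2^j\|E_j\hat K\psi_l\|\le C2^j\big(\|E_j\psi_{l+1}\|+\epsilon_TT^{-l-1}\big).$$
With $x=2^j/T\in[1/T,1]$, iteration gives $\|E_j\psi_0\|\le C(x^m+\epsilon_Tx)$. This is trivially true for $j=j_0$ as well.

Put $\nu=\min(m,(\mu+1)/2)>\mu/2$. Then $\epsilon_Tx\le x^\nu$. This is clear if $\nu\le1$, and otherwise it follows from $\epsilon_T/T\le n^{-1/2}\log n\le T^{-\nu}$.

Let $\tau=(\nu-\mu/2)/2\in(0,1)$. On the range of $E_j$ we have $I-r_t\le\min(1,t2^{-j})\le(t2^{-j})^\tau$. Therefore
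$$|\langle(I-r_t)f,\psi_0\rangle|\le C\sum_{j\le j_0}(t2^{-j})^\tau\,2^{-j\mu/2}(2^j/T)^\nu\le C(t/T)^\tau T^{-\mu/2}. \tag{5}$$

**Step 2: early stopping.** Fix $M\ge T_0$ so large that the right side of (5) is at most $c_0T^{-\mu/2}$ when $T\ge Mt$. By Lemma 3 and monotonicity, we can fix $\eta\le1/(2M)$ such that $\sup_{t\le\eta t_n}\|N_t\|\le c_0t_n^{-\mu/2}$ with probability at least $1-\delta/3$.

For $t\le\eta t_n$, take the power of two $T\in[Mt,2Mt)$. Rescale the error as
$$e(y)=R^{1+\gamma}(\hat f_t-f)(Ry),\qquad y\in[1,2].$$
By (4), (5) and Lemma 2,
$$|\langle e,\psi\rangle|\ge c_0,\qquad \|e\|_{[1,2]}\le C.$$
The rescaled error after correction is $\max\{e-\xi',-R^{1+\gamma}f(R\,\cdot)\}$, where $\xi'=R^{1+\gamma}\xi$. Suppose that its norm $\epsilon$ on $[1,2]$ is small, and let $U$ be the set where the second term is the larger. By A3, $|U|\le C\epsilon^2\le1/2$. Also $\|e-\xi'\|_{[1,2]\setminus U}\le\epsilon$, which forces $|\xi'|\le C$. Since $\int\psi=0$,
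$$c_0\le|\langle e-\xi',\psi\rangle|\le C\epsilon+C|U|^{1/2}\le C\epsilon .$$
Thus $\epsilon\ge c$. The squared error is at least $cT^{-\mu}\ge cn^{-\rho_{LF}}$ for all $t\le\eta t_n$ and all $\xi$.

**Step 3: late stopping.** Let $t_1=\lceil\eta t_n\rceil$, $J=\lfloor(\zeta t_1)^{1/4}\rfloor$ and $v=J^5/n$, where $\zeta$ is a small constant chosen below. Take a unit interval on which $f\ge c$, and divide it into cells $I_k=[s_k,s_k+1/J]$. Define
$$\Phi_k(s)=J^{-2}\Psi(1+J(s-s_k)),\qquad\phi_k=\Phi_k'',\qquad \ell_k^2=\sum_i\Phi_k(\kappa_i)^2 .$$
By Bernstein's inequality, whp $\ell_k^2\asymp1/v$ for all $k$, with constants independent of $\zeta$. We restrict to this event.

Given the strikes, the variables $X_k=\sum_i\varepsilon_i\Phi_k(\kappa_i)/\ell_k$ are independent $N(0,\sigma^2)$. Let $S=\sum_kX_k\phi_k/\ell_k$. The vector $(\langle Z_i,S\rangle)_i$ is the projection of $\varepsilon$ on the span of the vectors $(\Phi_k(\kappa_i))_i$. By linearity,
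$$\hat f_t=F_t+S-r_tS,$$
where $F_t$ is independent of $(X_k)$ given the strikes.

Fix $t$ and condition on the strikes and $F_t$. Call $x$ *good for cell $k$* if, for some $\xi$,
$$\|(F_t+x\phi_k/\ell_k-\xi)_+-f\|_{I_k}^2\le\epsilon_0v/J .$$
For a good $x$, the positive part vanishes on a fraction at most $C\epsilon_0v=o(1)$ of the cell. So if $x$ and $x'$ are both good, then on a fraction $1-o(1)$ of the cell, $(x-x')\phi_k/\ell_k$ is within squared distance $4\epsilon_0v/J$ of a constant. As $\Psi''$ is bounded and nonconstant, this gives $|x-x'|\le C\sqrt{\epsilon_0}$.

Choose $\epsilon_0$, independently of $\zeta$, so that each $X_k$ is good with probability at most $1/4$. By Hoeffding's inequality, at least half of the $X_k$ are not good, except with probability $e^{-J/8}$. Since $J$ grows as a power of $n$, whp
$$\|(F_t+S-\xi)_+-f\|^2\ge\epsilon_0v/2\qquad\text{for all }\xi\text{ and all }t\le n^{11}. \tag{6}$$

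To control $r_tS$, write $\phi_k=\hat K\mathcal D\phi_k+(K-\hat K)\mathcal D\phi_k$. We have $\|\mathcal D\phi_k\|^2\le CJ^7$, and (3) gives $E\|(K-\hat K)\mathcal D\phi_k\|^2\le CJ^3/n$. Hence
$$E\sup_{t\ge t_1}\|r_tS\|^2=E\|r_{t_1}S\|^2\le Cv(\zeta^2+J^4/n).$$
For small $\zeta$, the supremum is at most $\epsilon_0v/8$ with probability at least $1-\delta/3$. Taking the positive part is 1-Lipschitz. By (6), the squared error is then at least $\epsilon_0v/8\asymp n^{-\rho_{LF}}$ for $t_1\le t\le n^{11}$.

**Step 4: $t>n^{11}$.** Whp the points $0,\kappa_1,\dots,\kappa_n$ are at least $n^{-3}$ apart. Within distance $n^{-3}/2$ of $\kappa_i$, the function $\sum_jx_jZ_j$ is $x_iZ_i$ plus an affine function. Thus $\|\sum_jx_jZ_j\|^2\ge cn^{-9}\sum_jx_j^2$, and the nonzero eigenvalues of $\hat K$ exceed $cn^{-10}$. It follows that
$$\sup_{t>n^{11}}\|\hat f_t-\hat f_{n^{11}}\|\le Cn^5e^{-cn}\Big(\frac1n\sum_iY_i^2\Big)^{1/2}=o_p(n^{-1}).$$
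The bound of Step 3 therefore extends to all larger $t$. ∎

*The source order.* The proof of Lemma 2 with $K$ in place of $\hat K$ shows that the part of $f$ on eigenvalues below $\lambda$ has squared norm $O(\lambda^\mu)$. This gives every source order below $\mu$. An order $\mu'\in(\mu,2m]$ would give $|\langle f,\psi_0\rangle|\le C\|K^{\mu'/2}\psi_0\|\le CT^{-\mu'/2}$ for all large $T$, contradicting (4).

### C. Proofs for positive convolution

Fix $x$ with $1/(b+d+5)<x<1/(d+\max(b,4))$, and set
$$L=n^x,\qquad H=(L^{b+d+5}/n)^{1/5},\qquad w=\log n .$$
Each of $H$, $L/H$, $nL^{-b-d}$ and $nL^{-1-a}$ is at least $n^c$. We will show that whp every estimator $\hat f=\varphi_h*\hat\pi$ from the list satisfies
$$\|\hat f-f\|^2\ge cHL^{-b}/w^2 . \tag{7}$$
The idea is that $\hat\pi$ must put substantial mass on $(L,2L)$, but can place it at only a few locations.

If $h$ exceeds a large constant $h_0$, then $\hat f\le1/h_0$ and the error is bounded away from zero. If $\|\hat f-f\|>L^{-\gamma}$, then (7) holds because $H\le L$. So we consider only estimators with
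$$h\le h_0,\qquad\|\hat f-f\|\le L^{-\gamma}. \tag{8}$$
For a unit interval $U\subset[1,\infty)$ with 1-neighborhood $U^+$, we then have
$$\hat\pi(U)\le C\|\hat f\|_{U^+}. \tag{9}$$

Call the atoms of $\hat\pi$ *knots*, and call a quantity *negligible* if it is smaller than every power of $n$. The mass and first absolute moment of $\varphi_h$ outside $[-w,w]$ are negligible. The fitted price is $\hat P=\varphi_h*P_0$, where $P_0(y)=\int(y-s)_+\hat\pi(ds)$.

Let $\#(U)$ be the number of strikes in $U$, and let $\Sigma(y)=\sum_{\kappa_i>y}\varepsilon_i$. Whp, for all intervals $U$ and all $y$,
$$\max_i\kappa_i\le n^{1/a}w,\qquad|\#(U)-E\#(U)|\le\tfrac12E\#(U)+Cw,\qquad|\Sigma(y)|\le w^C\sqrt n\,(1+y_+)^{-a/2}. \tag{10}$$
The first bound is a union bound, and the second is Bernstein's inequality on a grid of quantiles. Together they give $\#((y,\infty))\le w^Cn(1+y_+)^{-a}$. A Gaussian union bound then gives the third.

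**Lemma 4.** *There is $c_1>0$ such that (8) and (10) imply $p:=\hat\pi((L,2L))\ge c_1L^{-\gamma}$.*

*Proof.* Suppose that $p<c_1L^{-\gamma}$. We construct a feasible direction that improves the fit.

There is a knot in $[\sqrt L,L]$. Otherwise $\hat f$ would have negligible mass on $[2\sqrt L,3\sqrt L]$, where $f$ has mass at least $cL^{-\gamma/2}\gg L^{1/4}\|\hat f-f\|$. Let $z$ be the last knot not exceeding $L$. Let $z'$ be the first knot in $[2L,\infty)$, or the last grid point if there is none. By (10), $z'\ge2L$ in both cases. Define
$$\ell(y)=\int_{s<z'}(y-s)\,\hat\pi(ds),\qquad G=P-\ell,\qquad\Theta=\sup_{y\ge z/2}\frac{|G(y)|}y,\qquad V=nz^{2-a}.$$
The function $G$ is convex, so $|G'|\le C\Theta$ on $[3z/4,\infty)$. Since $V\ge n^{3/(a+1)}\gg n^{2/a}w^3$, (10) gives
$$\sum_{\kappa_i\ge z/2}\kappa_i^2\le CV,\qquad\sum_{\operatorname{dist}(\kappa_i,\{z,z'\})\le2w}\kappa_i^2=o(V). \tag{11}$$

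Take any three points of $[5z/4,7z/4]$ that are at least $z/10$ apart, and let $G_*$ be the maximum of $|G|$ over them. As $G''=f\ge cz^{-1-\gamma}$ on this interval, $G_*\ge cz^{1-\gamma}$. Also, $G$ is an affine function plus the call price $\int(s-y)_+f(s)ds=O(y^{1-\gamma})$. Bounding the affine part through its values at these points gives $\Theta z\le CG_*$. Hence $|G|\ge c\Theta z$ throughout at least one of the first, third and last fifths of the interval. We obtain
$$\Theta\ge cz^{-\gamma},\qquad\sum_{5z/4\le\kappa_i\le7z/4}G(\kappa_i)^2\ge c\,\Theta^2V. \tag{12}$$

Define $\Delta$ on the grid as follows:

- $\Delta=G$ strictly between $z$ and $z'$, and $\Delta=0$ outside $[z,z']$;
- $\Delta(z)=G(z)_+$;
- $\Delta(z')=G(z')_+$ if $z'$ is a knot, and $\Delta(z')=G(z')$ otherwise.

Extend $\Delta$ linearly between grid points and by constants beyond the grid. The measure $\Delta''$ has total mass zero, and by convexity of $G$ it is nonnegative off $\{z,z'\}$. If $z'$ is not a knot, then $\ell$ has slope one and $G$ is nonincreasing, so $\Delta''$ is nonnegative at $z'$ too. Thus $\hat\pi+\tau\Delta''$ is feasible for small $\tau>0$. With $\tilde\Delta=\varphi_h*\Delta$, optimality gives
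$$\sum_i(P-\hat P)(\kappa_i)\,\tilde\Delta(\kappa_i)\le-\sum_i\varepsilon_i\tilde\Delta(\kappa_i). \tag{13}$$

To bound the left side, note that
$$P_0(y)-\ell(y)=\int_{s<z'}(s-y)_+\hat\pi(ds)+\int_{s\ge z'}(y-s)_+\hat\pi(ds).$$
This function is nonnegative and 1-Lipschitz. On $[z,z']$ it is at most $2pL\le2c_1z^{1-\gamma}\le Cc_1\Theta z$. By (8) and (9), every unit interval beyond $z/2$ has $\hat\pi$-mass at most $Cz^{-\gamma}$. So on $[z-3w,z'+3w]$ the bound increases by at most $Cw^2z^{-\gamma}=o(\Theta z)$.

For $\kappa_i\in[z+2w,z'-2w]$, we have $\tilde\Delta(\kappa_i)=G(\kappa_i)+O(w\Theta)$. The corresponding term on the left of (13) is therefore at least
$$G(\kappa_i)^2-(Cc_1+o(1))\Theta^2\kappa_i^2.$$
Within $2w$ of $z$ or $z'$, each term is $O(\Theta^2\kappa_i^2)$. The remaining terms are negligible relative to $\Theta^2V$. By (11) and (12), the left side of (13) is at least $c\Theta^2V$ if $c_1$ is small.

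The right side is at most $\int|\Delta'|\,(\varphi_h*|\Sigma|)$. The variation of $\Delta$ within distance one of $y\in\{z,z'\}$ is at most $C\Theta y$, and elsewhere $|\Delta'|\le C\Theta1_{[z,\infty)}$. By (10), the right side is at most $w^C\Theta\sqrt V$. Hence $\Theta^2V\le w^C$. But (12) gives $\Theta^2V\ge cnz^{-b-d}\ge cnL^{-b-d}$, a contradiction. ∎

**Lemma 5.** *Let $p_0=HL^{-1-\gamma}$. Whp the following holds for every estimator from the list with $h\le h_0$. If an interval $I'\subset(L,2L)$ has length at most $H$ and $\hat\pi(I')\le p_0$, then its knots meet at most $Cw^2$ of the cells $[k,k+1)$, $k\in\mathbb Z$.*

*Proof.* Condition on the strikes and fix a pair from the list. The fitted price vector is the Euclidean projection of $Y$ on a polytope, the convex hull of the price vectors of the grid points. Let $e=((\hat P-P)(\kappa_i))_i$. As a function of $\varepsilon$, it is monotone, Lipschitz and piecewise affine. Its derivative is almost everywhere the orthogonal projection $\Pi$ on the direction space of the smallest face containing the fit. That face contains the price vector of every knot.

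Let $I\subset(L,2L)$ have integer endpoints and length at most $H$. Let $Q$ be the orthogonal projection on the vectors that are supported on $\{i:\kappa_i\in I\}$ and orthogonal to $(1)_i$ and $(\kappa_i)_i$.

*An exponential inequality.* The map $\varepsilon\mapsto\varepsilon+Qe(\varepsilon)$ is injective. Indeed, if $\varepsilon-\varepsilon'=-Q(e-e')$, then
$$|\varepsilon-\varepsilon'|^2=-\langle\varepsilon-\varepsilon',e-e'\rangle\le0.$$
Its Jacobian is $\det(I_n+Q\Pi Q)\ge2^{\operatorname{tr}(Q\Pi)}$, because $Q\Pi Q$ has eigenvalues in $[0,1]$. Changing variables in the Gaussian integral yields
$$E\Big[2^{\operatorname{tr}(Q\Pi)}\exp\Big(-\frac{2\langle\varepsilon,Qe\rangle+|Qe|^2}{2\sigma^2}\Big)\Big]\le1 .$$
There are polynomially many pairs and intervals. So whp, for all of them,
$$\operatorname{tr}(Q\Pi)\le C\big(w+|\langle\varepsilon,Qe\rangle|+|Qe|^2\big). \tag{14}$$

*An upper bound on the trace.* Let $q_s=Q((\kappa_i-s)_+)_i$. It vanishes for $s\notin I$, so $Qe=\int_Iq_s(\hat f-f)(s)\,ds$. By (10) and the definition of $H$,
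$$|q_s|^2\le CH^3nL^{-1-a}=C/p_0^2 .$$
The function $s\mapsto\langle\varepsilon,q_s\rangle$ is piecewise linear with kinks at the strikes. A Gaussian union bound gives, whp, $\sup_s|\langle\varepsilon,q_s\rangle|\le C\sqrt w/p_0$ for all $I$.

Now let $I'$ be as in the lemma. We may suppose that its length exceeds $5w$. Take for $I$ the largest interval with integer endpoints at distance at least $w$ from the complement of $I'$. Then $\int_I(\hat f+f)\le Cp_0$, and (14) gives $\operatorname{tr}(Q\Pi)\le Cw$.

*A lower bound on the trace.* Suppose that $I$ contains $3k$ knots that are at least $3w$ apart and at least $w$ from its endpoints. Group them into $k$ consecutive triples. For each triple, let $\Lambda$ be the tent of height one with kinks at these three knots.

The measure $\Lambda''$ has total mass zero and is carried by knots. Hence the vector $((\varphi_h*\Lambda)(\kappa_i))_i$ lies in the range of $\Pi$. By (10) there is a strike within distance one of the apex, so this vector has norm at least $1/2$. Its entries are negligible outside the $w$-neighborhood of the tent.

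These neighborhoods are disjoint and contained in $I$. Truncating and normalizing gives $k$ orthonormal vectors $u_j$, supported on $\{i:\kappa_i\in I\}$, with $|\Pi u_j|^2\ge1/2$. The projection $Q$ removes at most two dimensions from this coordinate subspace, so $\operatorname{tr}(Q\Pi)\ge k/2-2$.

It follows that $k\le Cw$. The knots in $I'$ are therefore covered by $O(w)$ intervals of length $O(w)$. ∎

**Proof of Proposition 4.** Cut $(L,2L)$ at the multiples of $H$ and at no more than $p/p_0$ further points, so that every open piece has $\hat\pi$-mass at most $p_0$. Lemma 4 gives $L/H\le Cp/p_0$, so there are at most $Cp/p_0$ pieces and cut points. By Lemma 5, the mass $p$ is carried by at most $Cw^2p/p_0$ unit cells $U$. By (9) and the Cauchy-Schwarz inequality,
$$\|\hat f\|^2_{[L-2,2L+2]}\ge c\sum_U\hat\pi(U)^2\ge c\,\frac{p\,p_0}{w^2}\ge c\,\frac{HL^{-b}}{w^2}.$$
Since $\|f\|^2_{[L-2,2L+2]}\le CL^{-b}$ and $H\ge n^c$, this proves (7).

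Finally, $HL^{-b}=n^{-\rho(x)}$ with $\rho(x)=(1+x(4b-d-5))/5$. The infimum of this affine function over the allowed values of $x$ is $\rho_{PC}$. ∎

**Proof of Corollary 1.** It suffices to check that $\rho_{PC}<\rho_{LF}=4b/(4b+5d)$.

- If $a<23$, then $d<20$, and $b/(b+d+5)<\rho_{LF}$.
- If $b<4$, the second term in $\rho_{PC}$ is $(4b-1)/(5d+20)<\rho_{LF}$.
- If $b\ge4$, that term is $(b-1)/(b+d)$. It is below $\rho_{LF}$ exactly when $b(d-4)<5d$. For $a\ge23$ this reads $\gamma<2+10/(a-7)$. ∎

## References

Aït-Sahalia, Y., & Duarte, J. (2003). Nonparametric option pricing under shape restrictions. *Journal of Econometrics*, *116*, 9–47.

Babii, A., Carrasco, M., & Tsafack, I. (2024). Functional partial least-squares: Optimal rates and adaptation. *arXiv:2402.11134*.

Blanchard, G., & Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, *18*, 971–1013.

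Bondarenko, O. (2003). Estimation of risk-neutral densities using positive convolution approximation. *Journal of Econometrics*, *116*, 85–112.

Breeden, D., & Litzenberger, R. (1978). Prices of state-contingent claims implicit in option prices. *Journal of Business*, *51*, 621–651.

Carrasco, M., & Tsafack, I. (2023). Risk neutral density estimation with a functional linear model. In *Essays in Honor of Joon Y. Park: Econometric Methodology in Empirical Applications*. Emerald.

Dümbgen, L., Freitag, S., & Jongbloed, G. (2004). Consistency of concave regression with an application to current-status data. *Mathematical Methods of Statistics*, *13*, 69–81.

Egger, H., & Neubauer, A. (2005). Preconditioning Landweber iteration in Hilbert scales. *Numerische Mathematik*, *101*, 643–662.

Engl, H. W., Hanke, M., & Neubauer, A. (1996). *Regularization of inverse problems*. Kluwer.

Figlewski, S. (2010). Estimating the implied risk neutral density. In *Volatility and Time Series Econometrics: Essays in Honor of Robert F. Engle*. Oxford University Press.

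Genovese, C., & Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *The Annals of Statistics*, *28*, 1105–1127.

Glad, I., Hjort, N. L., & Ushakov, N. (2003). Correction of density estimators that are not densities. *Scandinavian Journal of Statistics*, *30*, 415–427.

Hall, P., & Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, *35*, 70–91.

Lim, T., & Zhang, Y. (2026). Random basket quotes: Minimax distributional recovery and price estimation. *arXiv:2611.41688*.

McCoy, M., & Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, *51*, 926–963.

Meyer, M., & Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *The Annals of Statistics*, *28*, 1083–1104.

Rice, J., & Rosenblatt, M. (1983). Smoothing splines: Regression, derivatives and deconvolution. *The Annals of Statistics*, *11*, 141–156.

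Schmidt-Hieber, J., & Zamolodtchikov, P. (2022). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *arXiv:2204.05003*.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *The Annals of Statistics*, *12*, 898–916.
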